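# SELECTING A QUANTILE BY A VARYING LEVEL IN THE ONLINE KERNEL SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the varying level in the online kernel algorithm of Wang and Yin can steer the iterates to the lower conditional quantile function when quantiles are not unique. For kernels with stable interpolation, we characterize the regular level sequences that recover every continuous quantile function, with no noise condition and only a first moment of the output. For the Gaussian kernel no level sequence does so. For Matérn kernels one exists exactly in dimension one with smoothness at most 1/2. For the half-integer Matérn kernels on an interval we find the exact critical speed of the level on each Hölder class.

**Keywords:** quantile regression; non-unique quantile; reproducing kernel Hilbert space; online algorithm; spline interpolation

**2020 MR Subject Classification:** 62G08; 62L20; 41A15

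## 1 Introduction

We study online quantile regression with kernels in the case where the conditional quantile need not be unique. Let $X$ be a compact metric space, and let the samples $(x_t,y_t)$ be drawn independently from a Borel probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and conditional distributions $\rho_x$. For $0<\tau<1$, the $\tau$-quantiles of $\rho_x$ form an interval. Its left endpoint is the usual quantile function
$$q(x)=\min\{u:\rho_x(y\le u)\ge\tau\}.$$
Every point of the interval minimizes the expectation of the pinball loss $\phi_\tau(u-y)$, where $\phi_\tau(u)=u_+-\tau u$. So a small excess risk does not force an estimator to be close to $q$.

Without covariates, Feldman and Tucker [1] showed that the sample quantile may oscillate, and that a vanishing shift of the level recovers the left endpoint. In regression, Stone [2] obtained convergence to the quantile interval. Steinwart and Christmann [3] bounded the distance to this interval for kernel estimators. Online results such as [4, 5] use noise or density conditions which make the quantile unique. Wang and Yin [6], also under such a condition, let the level vary with time in the following way.

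Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|_K$. We assume that $K$ is universal, that is, $\mathcal H_K$ is dense in $C(X)$. Its Gram matrices are then invertible.

**Definition 1** A *level sequence* is a deterministic sequence $\tau_t\in(0,1)$ tending to $\tau$. It is *regular* if $|\tau_{t+1}-\tau_t|=O(1/t)$. Put $\delta_t=\tau-\tau_t$. The online algorithm is given by $f_1=0$ and
$$f_{t+1}=f_t-\eta_tB_t,\qquad B_t=\big(\mathbf 1_{\{y_t<f_t(x_t)\}}-\tau_t\big)K_{x_t}+\lambda_tf_t.\tag{1.1}$$
Throughout, the step sizes and regularization parameters are
$$\eta_t=\eta_1t^{-\alpha},\quad\lambda_t=\lambda_1t^{-\beta},\quad \eta_1,\lambda_1>0,\quad\eta_1\lambda_1\le1,\quad0<\beta<\alpha<1-2\beta.\tag{1.2}$$

Our question is whether the varying level can replace the noise condition: *for which kernels and which level sequences does $f_t$ converge to $q$ itself?* We keep only the following assumption.

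**Hypothesis** We have $\int|y|\,d\rho<\infty$, and $q$ agrees $\rho_X$-almost everywhere with a continuous function, again denoted by $q$.

Let $\mathcal P$ be the class of such measures. The input distribution is arbitrary, and the conditional distributions may have atoms and gaps and may depend discontinuously on $x$. In contrast with the scalar case [1], we shall see that shifting the level slowly enough is not always sufficient.

## 2 Main Results and Error Analysis

Write $\|\cdot\|_1$ for the norm of $L^1(\rho_X)$. A level sequence is *consistent* on a class if $\|f_t-q\|_1\to0$ in probability for every $\rho$ in the class.

For a finite set $S\subset X$, let $I_Sv$ be the element of $\operatorname{span}\{K_s:s\in S\}$ which equals $v$ on $S$, with $I_\emptyset v=0$.

**Definition 2** The kernel is *stable* if, for every $x\in X$,
$$\Lambda(x)=\sup\{|I_Sv(x)|:\ S\text{ finite},\ |v|\le1\text{ on }S\}<\infty.$$

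Such Lebesgue functions are studied in [7, 8]. In particular, $\Lambda\le1$ for $e^{-|x-x'|}$ on the line [8].

**Theorem 1** Let $K$ be stable. A regular level sequence is consistent on $\mathcal P$ if and only if
$$(\tau-\tau_t)/\lambda_t\to+\infty.\tag{2.1}$$
In that case $\|f_t-q\|_1\to0$ almost surely.

This gives a consistent scheme on every compact metric space. Take a continuous map $\psi$ from the Cantor set onto $X$, and run (1.1) with the kernel $e^{-|u-u'|}$ on the Borel encoded inputs $\min\psi^{-1}(x_t)$. The new quantile function is $q\circ\psi$, which is continuous. Most kernels in common use behave differently.

**Theorem 2** Let $X=[0,1]^d$ and let $K(x,x')=k(|x-x'|)$ be positive definite on $\mathbb R^d$. Put $\gamma(r)=2(k(0)-k(r))$. Assume that, for some $0<H\le1$ and all $u>0$,
$$\gamma(ur)/\gamma(r)\to u^{2H}\qquad(r\to0).$$
If $d\ge2$ or $H>1/2$, then no level sequence, regular or not, is consistent on $\mathcal P$.

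The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(1+|\xi|^2)^{-\nu-d/2}$.

**Corollary 1** For the Matérn kernel on $[0,1]^d$, a level sequence consistent on $\mathcal P$ exists if and only if $d=1$ and $\nu\le1/2$. For the Gaussian kernel none exists.

Smooth kernels therefore need more than continuity of $q$. Let $C^\theta$ consist of the functions on $[0,1]$ whose $j$th derivative is Hölder continuous of order $\theta-j$, where $j<\theta\le j+1$. Let $\mathcal P_\theta$ be the part of $\mathcal P$ with $q\in C^\theta$.

**Theorem 3** Let $K$ be the Matérn kernel on $[0,1]$ with $\nu=m-1/2$, where $m\ge2$ is an integer. For $\theta>0$ put
$$\Theta=1+2m\Big(\frac1\theta-\frac1{m-1}\Big)_+.$$
Consider a regular level sequence with $\delta_t>0$.

(a) If $\delta_t^\Theta/\lambda_t\to\infty$, then $\|f_t-q\|_1\to0$ almost surely for every $\rho\in\mathcal P_\theta$.

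(b) If $\delta_t^\Theta/\lambda_t\to0$, then the sequence is not consistent on $\mathcal P_\theta$.

Thus the critical shift of the level is $t^{-\beta/\Theta}$. We do not decide the remaining behaviors of $\delta_t^\Theta/\lambda_t$ when $\theta<m-1$. All our counterexamples have bounded outputs.

For the error analysis, denote the excess generalization error by
$$R(f)=\int\Phi_x(f(x))\,d\rho_X,\qquad\Phi_x(u)=\int\big\{\phi_\tau(u-y)-\phi_\tau(q(x)-y)\big\}\,d\rho_x.$$
Up to a constant, the generalization error at level $\tau_t$ is $R(f)+\delta_t\int f\,d\rho_X$. So the regularizing function is
$$g_t=\arg\min_{f\in\mathcal H_K}\Big\{R(f)+\delta_t\int f\,d\rho_X+\frac{\lambda_t}2\|f\|_K^2\Big\}.\tag{2.2}$$

The usual approximation-error argument, applied to (2.2), requires $\inf_v\{\|v-q\|_\infty+\lambda_t\|v\|_K^2\}=o(\delta_t)$. This does not give Theorem 1, since a continuous function may be approximated arbitrarily slowly. In Theorem 3, for $\theta\le m-1$, it gives the exponent $\Theta+2/(m-1)$. For example, with $m=2$ and Lipschitz $q$ it requires $\delta_t\gg\lambda_t^{1/3}$, whereas the true condition is $\delta_t\gg\lambda_t$. We instead compare $g_t$ with an average of interpolants.

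## 3 Proofs of Main Theorems

Constants $C,c>0$ may change from line to line, and $\mathbb E_t$ denotes expectation over the $t$th sample. As in [6], induction gives $\|f_t\|_K\le\kappa/\lambda_t$ and $\|B_t\|_K\le2\kappa$. We begin with the sample error, following the drift decomposition of [6, 9] and including the drift of the level.

**Lemma 1** For $\rho\in\mathcal P$ and a regular level sequence, $\|f_t-g_t\|_K\to0$ almost surely.

**Proof** Subgradients of the generalization error have norm at most $\kappa$, so $\|g_t\|_K\le\kappa/\lambda_t$. The optimality conditions for (2.2) and the monotonicity of $\partial R$ give
$$\lambda_t\|g_{t+1}-g_t\|_K\le\kappa|\tau_{t+1}-\tau_t|+(\lambda_t-\lambda_{t+1})\|g_{t+1}\|_K=O(1/t).$$
Put $e_t=f_t-g_t$, $\Delta_t=e_{t+1}-e_t$, $a_t=\eta_t\lambda_t$ and $\omega=\min\{1-\alpha-2\beta,(\alpha-\beta)/2\}>0$. The vector $\mathbb E_tB_t$ is a subgradient at $f_t$ of the strongly convex functional in (2.2). Hence
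$$\|\Delta_t\|_K\le C\eta_t,\qquad\mathbb E_t\langle e_t,\Delta_t\rangle_K\le-a_t\|e_t\|_K^2+Ca_tt^{-\omega}\|e_t\|_K.$$
For an integer $n\ge1$, use
$$\|e+\Delta\|^{2n}\le\|e\|^{2n}+2n\|e\|^{2n-2}\langle e,\Delta\rangle+C_n\big(\|e\|^{2n-2}\|\Delta\|^2+\|\Delta\|^{2n}\big).$$
Since $\eta_t^2\le Ca_tt^{-2\omega}$, Young's inequality yields
$$\mathbb E\|e_{t+1}\|_K^{2n}\le(1-a_t)\mathbb E\|e_t\|_K^{2n}+C_na_tt^{-2n\omega}.$$
As $ta_t\to\infty$, induction gives $\mathbb E\|e_t\|_K^{2n}=O(t^{-2n\omega})$. Take $2n\omega>1$ and apply the Borel–Cantelli lemma. ∎

The next lemma takes the place of the comparison theorem of [3].

**Lemma 2** Let $\rho\in\mathcal P$.

(a) If $R(u_t)\to0$, then $(u_t)$ is uniformly integrable and $\|(q-u_t)_+\|_1\to0$. This applies to $u_t=g_t$.

(b) Let $\delta_t>0$ and $v\in C(X)$. Let $h_t$ minimize
$$R(f+q-v)+\frac{\delta_t}2\|f-v\|_1+\frac{\lambda_t}2\|f\|_K^2$$
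over $\mathcal H_K$. Then
$$\|g_t-q\|_1\le\|h_t-v\|_1+4\|(q-g_t)_+\|_1+9\|q-v\|_\infty/\delta_t.\tag{3.1}$$
Moreover, for some bounded measurable $p$,
$$h_t=\int p(x)K_x\,d\rho_X,\qquad p\,(v-h_t)\ge\frac{\delta_t}{2\lambda_t}|v-h_t|\quad\text{a.e.}\tag{3.2}$$

**Proof** (a) The function $\Phi_x$ is nonnegative, convex and 1-Lipschitz. It vanishes at $q(x)$ and is strictly decreasing to the left of $q(x)$. Also $c|u|\le\Phi_x(u)+b(x)$ for some integrable $b$.

The last inequality gives uniform integrability. Along any subsequence on which $\Phi_x(u_t(x))\to0$ almost everywhere, we have $(q-u_t)_+\to0$ almost everywhere. This proves the first assertion.

For fixed $f\in\mathcal H_K$, (2.2) gives
$$R(g_t)\le R(f)+|\delta_t|\,\|g_t\|_1+o(1),\qquad c\|g_t\|_1\le R(g_t)+\|b\|_1.$$
Thus $\limsup R(g_t)\le R(f)$, and $R(f)$ can be made arbitrarily small by universality.

(b) Put $\varepsilon=\|q-v\|_\infty$, so that $|R(f+q-v)-R(f)|\le\varepsilon$. Compare $g_t$ with $h_t$ in both minimization problems, add the two inequalities, and divide by $\delta_t$. We get
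$$\int(g_t-v)\,d\rho_X-\tfrac12\|g_t-v\|_1\le\tfrac12\|h_t-v\|_1+2\varepsilon/\delta_t.$$
The left side equals $\frac12\|g_t-v\|_1-2\|(v-g_t)_+\|_1$, and (3.1) follows.

By the subdifferential rule for convex Lipschitz integral functionals [10, Section A.6], $h_t=\int pK_x\,d\rho_X$, where $-\lambda_tp(x)$ is a subgradient at $h_t(x)$ of
$$u\mapsto\Phi_x(u+q(x)-v(x))+\tfrac{\delta_t}2|u-v(x)|.$$
Both summands are minimal at $v(x)$, which gives (3.2). ∎

The next proof uses the classical determinant formula which writes a least squares fit as an average of interpolants; see [11].

**Lemma 3** Let $v\in C(X)$ and $h=\int pK_x\,d\rho_X$, with $p$ bounded and $p(v-h)\ge0$ almost everywhere. Then $h$ lies in the closed convex hull in $\mathcal H_K$ of the functions $I_Sv$, where $S\subset\operatorname{supp}\rho_X$ is finite.

**Proof** For a finite measure $\mu$, let $J_\mu w$ minimize $\int(f-w)^2d\mu+\|f\|_K^2$. It is the unique solution of $f=\int(w-f)K_x\,d\mu$. It is linear in $w$, and $\|J_\mu w\|_K^2\le\int w^2d\mu$.

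First let $\mu$ have finite support. Let $D$ be the diagonal matrix of its masses, $\mathbf K$ the Gram matrix, and $\mathbf k=(K(x,s))_s$. The matrix determinant lemma gives
$$\det\big(I+D(\mathbf K+v\mathbf k^\top)\big)=\det(I+D\mathbf K)\,(1+J_\mu v(x)).$$
Expand both determinants in principal minors, and apply the same lemma to each minor. This yields
$$J_\mu v=\frac{\sum_S\det(D_S\mathbf K_S)\,I_Sv}{\sum_S\det(D_S\mathbf K_S)}.$$
A general $\mu$ on $\operatorname{supp}\rho_X$ can be discretized on fine partitions, so that $\int K_x\otimes K_x\,d\mu$ and $\int vK_x\,d\mu$ converge in norm. Hence $J_\mu v$ always lies in the stated closed convex hull.

Now take $d\mu_n=|p|\,(|v-h|+1/n)^{-1}d\rho_X$. The sign condition gives $h=J_{\mu_n}(v+n^{-1}\operatorname{sgn}p)$. Therefore $\|h-J_{\mu_n}v\|_K^2\le\|p\|_\infty/n\to0$. ∎

**Proof of Theorem 1** Assume (2.1) and take $v=q$ in Lemma 2. Fix $\varepsilon>0$. There is a bounded $w$ such that $g=\int wK_x\,d\rho_X$ satisfies $|g-q|\le\varepsilon$ on $\operatorname{supp}\rho_X$. Indeed, by universality the $K_x$ with $x$ in the support span a dense subspace of $C(\operatorname{supp}\rho_X)$, and each of them is a limit of $\rho_X$-averages over small balls.

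For large $t$ we have $\delta_t/(2\lambda_t)\ge\|w\|_\infty$, so (3.2) gives $(p-w)(q-h_t)\ge0$. Apply Lemma 3 to $h_t-g$, with data $q-g$. We obtain
$$|h_t(x)-q(x)|\le(1+\Lambda(x))\,\varepsilon,\qquad x\in\operatorname{supp}\rho_X.$$
Hence $h_t\to q$ pointwise on the support. Comparison with $g$ also gives $\limsup R(h_t)\le\varepsilon$, so $R(h_t)\to0$. By uniform integrability, $\|h_t-q\|_1\to0$. Lemmas 1 and 2 now prove sufficiency.

For necessity, let $\rho_X$ be concentrated at $x_0$. Let $y=-A$ with probability $\tau$ and $y=A$ otherwise. Then $q=-A$, while $g_t(x_0)$ is the point of $[-A,A]$ nearest to $-K(x_0,x_0)\delta_t/\lambda_t$. By Lemma 1, consistency for every $A>0$ forces (2.1). This argument applies to every kernel. ∎

For Theorem 3 we regard the $K_x$ as functions on $\mathbb R$. They reproduce the Sobolev space $W^m$, whose inner product is, up to an immaterial constant,
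$$\langle f,g\rangle_K=\sum_{j=0}^m\binom mj\int_{\mathbb R}f^{(j)}g^{(j)}.\tag{3.3}$$

We need the following form of Shadrin's theorem [12, 13]. Let $N_i$ be the B-splines of order $m$ on any partition of an interval, normalized by $\sum_iN_i=1$. Then the entries of the inverse of their $L^2$ Gram matrix satisfy
$$|a_{ij}|\le C\,r_0^{|i-j|}/|\operatorname{supp}N_j|,\tag{3.4}$$
where $C$ and $r_0<1$ depend only on $m$. For polynomial splines, the mesh-independent bound on the $(m-1)$th derivative derived below is due to Volkov [14].

**Lemma 4** For the kernel of Theorem 3, every finite $S\subset[0,1]$ and every $v\in C_c^\infty(-1,2)$,
$$\|I_Sv\|_{C^{m-1}(\mathbb R)}\le C_m\|v\|_{C^{m-1}(\mathbb R)}.$$

**Proof** Let $Q$ be the orthogonal projection of $L^2[-1,2]$ onto the splines of order $m$ with interior knots $S$. Define $z$ by $z^{(m)}=Qv^{(m)}$ and $z^{(j)}(-1)=0$ for $j<m$. The spline space contains the polynomials of degree less than $m$ and the functions $(s-\cdot)_+^{m-1}$, $s\in S$. By Taylor's formula, $z=v$ on $S$ and $z^{(j)}(2)=0$ for $j<m$. Extend $z$ by zero to an element of $W^m$.

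The total variation of $Q\mathbf 1_{[-1,x]}$ is at most $C_m$. To see this, subtract from $\mathbf 1_{[-1,x]}$ the sum of the $N_i$ supported in $[-1,x]$, which is a monotone spline with values in $[0,1]$. The remainder is bounded by 1 and is orthogonal to all but at most $3m$ of the $N_j$. By (3.4), the absolute values of the B-spline coefficients of its projection have bounded sum. Each $N_i$ has variation at most 2, which proves the claim.

Since $z^{(m-1)}(x)=\int(Q\mathbf 1_{[-1,x]})\,v^{(m)}$, integration by parts gives $\|z\|_{C^{m-1}}\le C\|v\|_{C^{m-1}}$.

Put $\varphi=z-I_Sv$, which vanishes on $S$. Inside $(-1,2)$, the distribution $z^{(2m)}$ consists of point masses on $S$. So $\int z^{(m)}\varphi^{(m)}$ reduces to boundary terms at $-1$ and $2$. These are at most $C\|z\|_\infty\|\varphi\|_K$, because $z$ is a polynomial of degree less than $2m$ on $[-1,0]$ and on $[1,2]$. Thus
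$$\|\varphi\|_K^2=\langle z,\varphi\rangle_K\le C\|z\|_{C^{m-1}}\|\varphi\|_K.$$
The embedding $W^m\subset C^{m-1}$ completes the proof. ∎

**Proof of Theorem 3(a)** We may assume $\theta\le m-1$. Fix $0<\varepsilon<1$. Extend $q$ and mollify it with a kernel having enough vanishing moments. For large $t$ this gives $v\in C_c^\infty(-1,2)$ with
$$\|v-q\|_{C[0,1]}\le\varepsilon\delta_t,\qquad\|v\|_{C^{m-1}}\le A:=C_\varepsilon\,\delta_t^{1-(m-1)/\theta},\qquad A\ge1.$$
Let $h_t$ be as in Lemma 2 and put $e=h_t-v$. By (3.2) and Lemmas 3 and 4, both $h_t$ and $e$ have $C^{m-1}$ norm at most $CA$.

Call a dyadic interval $I\subset[0,1]$ *free* if $e$ has at most $m-2$ zeros, counted with multiplicity, in the closed concentric interval $3I$. Fix a dyadic length $\ell\le1$. On an interval of length $\ell$ which is not free, Rolle's theorem gives $|e|\le CA\ell^{m-1}$. The rest of $[0,1]$ is covered by at most $1/\ell$ maximal free intervals, each of length at least $\ell$.

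Let $I$ be one of them, of length $L$. Either $I=[0,1]$ or its parent is not free. In both cases
$$|e^{(j)}|\le CAL^{m-1-j}\quad\text{on }3I,\qquad j\le m-1.$$
Let $w$ be the monic polynomial, of degree $n\le m-2$, whose zeros are those of $e$ in $3I$. The quotient $e/w$ is an $n$th divided difference of $e$. It is continuous and has no zero on $3I$, and $|e/w|\le CAL^{m-1-n}$.

Choose a smooth cutoff $\chi\ge0$, equal to 1 on $I$ and supported in $3I$, with $|\chi^{(j)}|\le CL^{-j}$. For one choice of sign, $\varphi=\pm\chi w$ satisfies $\varphi e\ge0$ and vanishes wherever $e$ does. Use (3.2), and integrate by parts once in the top term of (3.3):
$$\frac{\delta_t}{2\lambda_t}\int_I|w|\,d\rho_X\le-\int p\varphi\,d\rho_X=-\langle h_t,\varphi\rangle_K\le CA\sum_{j\le m+1}\int_{\mathbb R}|\varphi^{(j)}|\le CAL^{n-m}.$$
Hence $\int_I|e|\,d\rho_X\le C\lambda_tA^2/(\delta_tL)$. Summing over $I$,
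$$\|h_t-v\|_1\le C\Big(A\ell^{m-1}+\frac{\lambda_tA^2}{\delta_t\ell^2}\Big).$$

Take the largest dyadic $\ell$ with $A\ell^{m-1}\le\varepsilon$. The right side is then at most
$$C\varepsilon+C_\varepsilon\frac{\lambda_t}{\delta_t}A^{2m/(m-1)}\le C\varepsilon+C_\varepsilon'\,\lambda_t\delta_t^{-\Theta}.$$
By Lemma 2, $\limsup\|g_t-q\|_1\le C\varepsilon$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$ and apply Lemma 1. ∎

We turn to the negative results. In a *test distribution*, $\rho_X$ consists of a measure $\sigma$ on a compact set $G$, together with masses $\pi_s>0$ on a finite set $S$ disjoint from $G$. On $G$, the output is 0 with probability $\tau$ and 1 otherwise. At $s\in S$ the output is $q(s)$, where $q$ is continuous and vanishes on $G$. Thus $q$ is the quantile function, and the quantile interval on $G$ is $[0,1]$.

Put $c_0=\frac14\min\{\tau,1-\tau\}$ and $\bar\delta=\max_{T\le t\le3T}|\delta_t|$.

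**Lemma 5** For a test distribution, let $h=\sum_{s\in S}c_sK_s+h_0\in\mathcal H_K$ satisfy
$$h=q\text{ on }S,\qquad0\le h\le1\text{ on }G,\qquad\lambda_T|c_s|\le c_0\pi_s.$$
Suppose that $M\ge1$, $M\bar\delta\le c_0/2$ and
$$\int|f|\,d\sigma\le M\sum_{s\in S}\pi_s|f(s)|+P\|f\|_K,\qquad f\in\mathcal H_K.\tag{3.5}$$
Put $\zeta=\eta_T+\bar\delta^2P^2/\lambda_T+\lambda_T\|h_0\|_K^2$. Then for some $t\in[2T,3T]$,
$$\mathbb E\int|f_t-h|\,d\sigma\le C\big(M\zeta+P\sqrt{\zeta/\lambda_T}\big),\tag{3.6}$$
where $C$ depends only on $\kappa$, $\tau$ and the constants in (1.2).

**Proof** Put $e_t=f_t-h$ and $n_t=\sum_s\pi_s|e_t(s)|$, and let $T\le t\le3T$. We bound the three contributions to $\langle e_t,\mathbb E_tB_t\rangle_K$.

The inputs in $S$ contribute at least $2c_0n_t$. On $G$, the value $h(x)$ is a $\tau$-quantile, so $(\rho_x(y<f_t(x))-\tau)\,e_t(x)\ge0$. These inputs therefore contribute at least $-\bar\delta(Mn_t+P\|e_t\|_K)$. The regularization term contributes at least
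$$\lambda_t\|e_t\|_K^2-c_0n_t-\lambda_t\|h_0\|_K\|e_t\|_K.$$
The sum is at least $\frac{c_0}2n_t+\frac{\lambda_t}2\|e_t\|_K^2-C\zeta$. Consequently
$$\mathbb E\|e_{t+1}\|_K^2\le(1-\eta_t\lambda_t)\mathbb E\|e_t\|_K^2-c_0\eta_t\mathbb En_t+C\eta_t\zeta.\tag{3.7}$$

We have $\|e_T\|_K^2\le C\lambda_T^{-2}+2\|h_0\|_K^2$, and the contraction over $[T,2T)$ is at most $\exp(-cT^{1-\alpha-\beta})$. Iterating (3.7) gives $\mathbb E\|e_t\|_K^2\le C\zeta/\lambda_T$ on $[2T,3T]$. Summing (3.7) over $[2T,3T)$, and using $T\eta_T\lambda_T\ge c$, gives $\mathbb En_t\le C\zeta$ for some $t$ in this range. Now apply (3.5). ∎

Let $\|\cdot\|_*$ be the norm of $C(X)$ or of $C^\theta$. A test distribution $\rho'$ is an *$\varepsilon$-refinement* of $\rho$ if
$$S'\supset S,\qquad G'\subset G,\qquad\sigma'\le\sigma,\qquad q'=q\text{ on }S,$$
and each of $\sup_E|\rho'(E)-\rho(E)|$, $\sigma(G)-\sigma'(G')$ and $\|q'-q\|_*$ is at most $\varepsilon$. The next lemma is a gliding hump argument.

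**Lemma 6** Let $\mathcal F$ be a family of test distributions with $\|q\|_*<\infty$, containing one with $S=\emptyset$ and $q=0$, and let $c_*>0$. Suppose that for each $\rho\in\mathcal F$ with $\sigma(G)\ge3/4$, each $0<\varepsilon\le1/8$ and all large $T$, there are an $\varepsilon$-refinement $\rho'\in\mathcal F$ and a function $h$ such that:

- the hypotheses of Lemma 5 hold for $\rho'$, and the bound (3.6) tends to 0 as $T\to\infty$;
- $\sigma'\{h\ge2c_*\}\ge1/4$.

Then $\|f_t-q\|_1$ fails to tend to 0 in probability for some distribution with $|y|\le1$ and $q$ in $C(X)$ or $C^\theta$, respectively.

**Proof** Start from the given member and $\varepsilon_1=1/8$. At step $k$, take an $\varepsilon_k$-refinement $\rho_k$, with $T_k\ge k$ so large that (3.6) is at most $c_*/32$. By Markov's inequality there is $t_k\in[2T_k,3T_k]$ such that, under $\rho_k$,
$$\mathbb P\big(\sigma_k\{f_{t_k}\ge c_*\}\ge1/8\big)\ge3/4.$$
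Put $\varepsilon_{k+1}=\min\{\varepsilon_k/2,\,1/(32T_k)\}$. Since $\sum_k\varepsilon_k\le1/4$, the construction continues indefinitely.

The $\rho_k$ and $\sigma_k$ converge in total variation to some $\rho$ and $\sigma$. The $q_k$ converge in $\|\cdot\|_*$ to some $q$. Under $\rho$, the output equals $q$ on $\bigcup_kS_k$. It has the two-point law on $\bigcap_kG_k$, which carries $\sigma$ and on which $q=0$. So $q$ is the quantile function of $\rho$.

Finally, $\sum_{j>k}\varepsilon_j\le1/(16T_k)$, and $f_{t_k}$ depends on fewer than $3T_k$ samples. Hence, under $\rho$, we have $\|f_{t_k}-q\|_1\ge c_*/16$ with probability at least $1/2$, for every $k$. ∎

**Proof of Theorem 2** *Step 1.* Let $\mathbf e$ be the first unit vector. Given $\varepsilon>0$, we find a finite set $N\subset\mathbb R^d\setminus\{0\}$ containing $\mathbf e$, and numbers $a_u$ with sum zero, such that $U(z)=-\frac12\sum_{u\in N}a_u|z-u|^{2H}$ satisfies
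$$\max_{u\in N}|U(u)-U(\mathbf e)|<\varepsilon\,|U(0)-U(\mathbf e)|.\tag{3.8}$$

If $H>1/2$, put the weights $-1$ and $1$ at $\mathbf e$ and $(1+\vartheta)\mathbf e$. The left side is $\vartheta^{2H}$, while $|U(0)-U(\mathbf e)|\sim H\vartheta$ as $\vartheta\to0$.

If $H\le1/2$, then $d\ge2$. Put the weights $-1/n$ at $n$ equally spaced points of a unit circle centered at 0, one of them being $\mathbf e$. Put the weights $1/n$ at their dilates by $1+\vartheta$. As $n\to\infty$, locally uniformly in the plane of the circle,
$$U(z)\to\tfrac12\{\mathcal A(|z|,1)-\mathcal A(|z|,1+\vartheta)\},\qquad\mathcal A(a,b)=\frac1{2\pi}\int_{-\pi}^\pi|a-be^{i\varphi}|^{2H}d\varphi.$$
Near $(1,1)$, the gradient of the integrand is dominated by $C|\varphi|^{2H-1}$, so $\mathcal A$ is $C^1$ there. Symmetry and homogeneity give $\partial_2\mathcal A(1,1)=H\mathcal A(1,1)$. The limit of $U$ is therefore $-\frac12H\mathcal A(1,1)\vartheta+o(\vartheta)$ on both circles, and $-H\vartheta+o(\vartheta)$ at 0. Jensen's inequality gives $\mathcal A(1,1)\le2^H<2$. So (3.8) holds for small $\vartheta$ and then large $n$.

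*Step 2.* Let $x_0$ be the center of $X$. Let $\mathcal F$ consist of the test distributions with $G=\{x_0\}$, with $S$ in the interior of $X$, and with $q=0$ near $x_0$. Fix one of them, and put
$$S_r=S\cup\{x_0+r\mathbf e\},\qquad D_r=\gamma(r)^{-1}\sum_{u\in N}a_uK_{x_0+ru},\qquad V_r=D_r-I_{S_r}D_r.$$
Note that $\|K_x-K_{x'}\|_K^2=\gamma(|x-x'|)$. Hence $\|D_r\|_K=O(\gamma(r)^{-1/2})$ and $D_r(x_0+rz)\to U(z)$ as $r\to0$. The Gram matrix of $S_r$ tends to the invertible Gram matrix of $S\cup\{x_0\}$. We claim that, for some $c_1>0$,
$$V_r(x_0+rz)\to c_1\{U(z)-U(\mathbf e)\},\qquad z\in N\cup\{0\}.\tag{3.9}$$

Let $\mu$ be the spectral measure of $K$. Suppose first that $\int|\xi|^2d\mu=\infty$. Then $r^2=o(\gamma(r))$ by Fatou's lemma. For every $L>0$,
$$|K(x,x_0+ru)-K(x,x_0)|\le r|u|L\,k(0)+\big(\gamma(r|u|)\,\mu\{|\xi|>L\}\big)^{1/2}.$$
It follows that $\|D_r\|_\infty$, and hence $\|I_{S_r}D_r\|_K$, is $o(\gamma(r)^{-1/2})$. So $I_{S_r}D_r$ varies by $o(1)$ over the points in (3.9). Since $V_r(x_0+r\mathbf e)=0$, the claim holds with $c_1=1$.

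Otherwise $x\mapsto K_x$ is $C^1$ and $H=1$, so $N$ is the two-point set. Let $k'$ be the derivative of $K_x$ at $x_0$ in the direction $\mathbf e$. Let $\Pi$ be the orthogonal projection onto the functions vanishing on $S\cup\{x_0\}$.

We have $\Pi k'\ne0$. If not, $k'$ would be a combination of the $K_s$ with $s\in S\cup\{x_0\}$. By translation invariance, $|\partial_1f|\le C\|f\|_{C(X)}$ would hold on a fixed neighborhood of $x_0$ for all $f\in\mathcal H_K$, contrary to universality.

Now $\gamma(r)\sim r^2\|k'\|_K^2$ and $rV_r\to\vartheta\,\Pi k'/\|k'\|_K^2$. Also $U(z\mathbf e)-U(\mathbf e)=\vartheta(z-1)$ for real $z$. Pairing $rV_r$ with $(K_{x_0+rz\mathbf e}-K_{x_0+r\mathbf e})/r$ gives (3.9) with $c_1=\|\Pi k'\|_K^2/\|k'\|_K^2$.

*Step 3.* The function $I_{S_r}q$ has bounded coefficients and vanishes at $x_0+r\mathbf e$. It is therefore $o(1)$ at the points in (3.9). By (3.8) and (3.9), there are bounded numbers $b_r$ such that, for small $r$, the function $h=I_{S_r}q+b_rV_r$ satisfies
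$$h(x_0)=1/2,\qquad h=q\text{ on }S,\qquad|h|\le\varepsilon\text{ on }x_0+rN.$$
It is a combination of the $K_s$ with $s\in S'=S\cup(x_0+rN)$, and its coefficients are $O(1/\gamma(r))$.

Let $\rho'$ be $(1-\varepsilon)\rho$ plus the mass $\varepsilon/|N|$ at each point $(s,h(s))$, $s\in x_0+rN$. Obtain $q'$ by adding to $q$ narrow, disjoint continuous bumps at these points. This is an $\varepsilon$-refinement in $\mathcal F$, and its masses do not depend on $r$. Inequality (3.5) holds with $M=|N|/\varepsilon$ and $P^2=\gamma(r)$.

For large $T$, choose $r\to0$ with $\gamma(r)=A\lambda_T$. Here the constant $A$ is so large that $\lambda_T|c_s|\le c_0\pi_s'$ for all $s$. Then $h_0=0$, $P^2/\lambda_T=A$ and $\zeta=\eta_T+A\bar\delta^2\to0$. Lemma 6 applies with $c_*=1/4$. ∎

**Proof of Corollary 1** These kernels are universal, since their spectral densities are positive. The Gaussian kernel has $H=1$, and the Matérn kernel has $H=\min\{\nu,1\}$. By Theorems 1 and 2, it remains to prove stability when $d=1$ and $s=\nu+1/2\le1$.

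For $s=1$, the squared norm on the line is a multiple of $\int(f^2+f'^2)$. For $s<1$ we have
$$(1+\xi^2)^s=1+c_s\int_0^\infty(1-e^{-u\xi^2})e^{-u}u^{-1-s}du,\qquad c_s>0.$$
So the squared norm is a multiple of $\int f^2+\iint(f(x)-f(x'))^2j(x-x')\,dx\,dx'$, with $j\ge0$. In both cases, truncation to $[-1,1]$ does not increase the norm. The unique minimal norm interpolant of data in $[-1,1]$ therefore equals its truncation, and $\Lambda\le1$. ∎

**Proof of Theorem 3(b)** For $\theta\ge m-1$ we have $\Theta=1$, and the one-point example in the proof of Theorem 1 applies. Let $\theta<m-1$.

Let $\mathcal F$ consist of the test distributions in which $G$ is a finite union of closed intervals, $\sigma$ is Lebesgue measure on $G$, and $q\in W^m$. Fix one with $\sigma(G)\ge3/4$. Fix $\varepsilon\le1/8$ and put $\iota=\varepsilon/20$. The constants below may depend on these choices, but not on $T$.

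*Step 1.* Define $b_0\in C^{m-1}(\mathbb R)$ by
$$b_0(x)=\{(x-2\iota)(1-2\iota-x)\}^{m-1}\quad\text{on }[2\iota,1-2\iota],\qquad b_0=0\quad\text{outside }[\iota,1-\iota],$$
and by Hermite interpolation of degree at most $2m-1$ on the two remaining intervals. At each of the four breakpoints $z$, the derivatives of order at most $m-2$ vanish. The distribution $b_0^{(2m)}$ is a combination of derivatives, of order $j\le m-1$, of point masses at the breakpoints.

For small $\varrho>0$, replace each such derivative by the combination of point masses at $z+i\varrho$, $0\le i<2m$, which agrees with it on polynomials of degree less than $2m$. The coefficients are $O(\varrho^{-j})$. The change is the $2m$th derivative of $\varrho^{2m-1-j}\Psi_j((x-z)/\varrho)$, where $\Psi_j$ is a fixed $C^{m-1}$ piecewise polynomial supported in $[0,2m]$.

We obtain $b_\varrho\in W^m$, bounded in $C^{m-1}$ and equal to $b_0$ outside the four intervals $[z,z+2m\varrho]$. Its $2m$th derivative consists of at most $8m$ point masses of size $O(\varrho^{1-m})$. Within $4m\varrho$ of a breakpoint,
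$$|b_\varrho^{(j)}|\le C\varrho^{m-1-j},\qquad j\le m-1.\tag{3.10}$$

*Step 2.* Put $b(x)=\sum_ib_\varrho(x/\ell-i)$, summed over the cells $[i\ell,(i+1)\ell]$ contained in $G$, and put $h=q+b$. In each such cell, add to $S$ the images of the $8m$ points above and of $m$ fixed distinct points of $(0,\iota/2)$. Let $G'$ be the union of the images of $[3\iota,1-3\iota]$.

Spread the Lebesgue mass of $G\setminus G'$ equally over the new points. For small $\ell$ this mass is at most $\varepsilon$, and each new point receives at least $c\ell$.

Put $q'=q+\chi b$. Here $\chi$ is a smooth cutoff at scale $\varrho\ell$, equal to 1 on the images of the intervals $[z,z+2m\varrho]$ and supported within $4m\varrho\ell$ of the images of the breakpoints. Then $q'=h$ on $S'$, and $q'=0\le h\le1$ on $G'$. By (3.10) and interpolation between derivatives,
$$\|q'-q\|_{C^\theta}\le C\varrho^{m-1}(\varrho\ell)^{-\theta}.$$
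Also $h\ge25^{1-m}$ on the middle halves of the cells, whose total length is at least $1/4$.

Replace $h$ by its projection onto the closed span of the $K_x$, $x\in[0,1]$, which does not change its values on $[0,1]$. In $\langle h,f\rangle_K$, the term $\int b^{(m)}f^{(m)}$ equals $\sum_sc_sf(s)$, summed over the new points. The remaining terms are at most $C\ell^{1-m}\|f\|_K$. Thus $h$ has the form required in Lemma 5, with
$$|c_s|\le C\ell^{1-2m}\varrho^{1-m},\qquad\|h_0\|_K\le C\ell^{1-m}.$$
On each cell $I$, polynomial interpolation at the $m$ fixed points gives
$$\max_I|f|\le C\sum_{s\in S'\cap I}|f(s)|+C\ell^{m-1/2}\|f^{(m)}\|_{L^2(I)}.$$
Summing over the cells yields (3.5), with constant $M$ and $P=C\ell^m$.

*Step 3.* For a small constant $c_2$, determine $\varrho$ and $\ell$ by
$$\varrho^{m-1}=c_2(\varrho\ell)^\theta,\qquad\lambda_T=c_2\,\ell^{2m}\varrho^{m-1}.$$
The first equation ensures $\|q'-q\|_{C^\theta}\le\varepsilon$, and the second ensures $\lambda_T|c_s|\le c_0\pi_s'$. Since $\theta<m-1$, both $\varrho$ and $\ell$ tend to 0, and
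$$P^2/\lambda_T\asymp\varrho^{1-m}\asymp\lambda_T^{-1/\Theta}\to\infty.$$
By hypothesis $\bar\delta=o(\lambda_T^{1/\Theta})$. Therefore
$$\frac{P^2\zeta}{\lambda_T}\le C\Big(\ell^{2m}\frac{\eta_T}{\lambda_T}+\bar\delta^2\lambda_T^{-2/\Theta}+\ell^2\Big)\to0,$$
and in particular $\zeta\to0$. Lemma 6 applies with $2c_*=25^{1-m}$. ∎
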